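# Strong mixing of Gaussian processes wrapped on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(Y_t)$ be a centered stationary Gaussian sequence in a tangent space $T_oM$, and let $X_t=\exp_o(Y_t)$. We show that on a closed manifold wrapping acts on strong mixing like the addition of white noise. Assume that the spectral density $f$ of $Y$ and its inverse lie in $L^p$ for some $p>1$, and that the past and future of $Y$ are at a positive angle. Then the maximal correlation coefficients of $X$ are at most a constant times those of $Y$ plus white noise. On flat tori and round spheres, and on every closed manifold outside a discrete set of scalings of $Y$, the process $X$ is strongly mixing if and only if the noisy Gaussian process is. For scalar $f$, the Helson–Sarason condition $\log f\in\mathrm{VMO}$ thus becomes $\log(1+f)\in\mathrm{VMO}$. On the circle the angle condition is not needed. In particular, fractional Gaussian noise with Hurst index below $1/2$, which is not strongly mixing, becomes $\rho$-mixing on every closed manifold. An arbitrary instantaneous function of this noise is strongly mixing exactly when it determines no nonzero linear form.

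**Keywords** Riemannian manifolds · Wrapped processes · Strong mixing · Helson–Sarason theorem · Wiener chaos

**Mathematics Subject Classification** 60G10 · 60G15 · 62M10 · 62R30

## 1 Introduction

A standard way to build a time series on a Riemannian manifold $M$ is to take a stationary sequence $(Y_t)$ in a tangent space and to observe $X_t=\exp_o(Y_t)$. On the circle this is the wrapped process of directional statistics [5, 9], and the construction is also used on general manifolds [1]. Gbaguidi Amoussou et al. [11] established the strong consistency of kernel estimators for strongly mixing manifold-valued processes. Their dependent examples are of this form, with $M$ the Poincaré disk and $Y$ a Gaussian autoregression. They closed by proposing the study of strongly mixing processes on other manifolds.

On the Poincaré disk $\exp_o$ is a bijection, so $X$ and $Y$ have the same mixing coefficients. The question is then settled by the theorem of Helson and Sarason [12] and its multivariate version [22]. On a closed manifold $\exp_o$ is many-to-one. Mixing of $Y$ still implies mixing of $X$, but we know of no earlier criterion for $X$ itself.

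The closest results are of three kinds. Rosenblatt [19] and Bai and Taqqu [3] showed that certain functions of long-memory Gaussian sequences are not strongly mixing. Nonlinear transformations are known to remove antipersistence from the spectrum [6, 8]; this does not decide mixing, since a nonlinear bijection changes no mixing coefficient. Finally, a Gaussian object can sometimes be recovered from its values modulo $2\pi$, as happens for band-limited signals [18] and for the planar free field at low temperature [10].

In this paper we compare $X$ with $Y+\zeta$, where $\zeta$ is an independent Gaussian white noise. We assume that the spectral density of $Y$ and its inverse are in $L^p$ for some $p>1$ and, except on the circle, that the past and future of $Y$ are at a positive angle. We prove the following.

- On every closed manifold, $X$ is $\rho$-mixing if $Y+\zeta$ is strongly mixing. The converse holds under a first-order nondegeneracy condition. That condition is satisfied on flat tori and round spheres, and on every closed manifold outside a discrete set of scalings of $Y$ (Theorem 3.7).
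- For a class of Gaussian sequences that includes antipersistent fractional noise, we determine all Borel maps $\Phi$ for which $\Phi(Y_t)$ is strongly mixing (Theorem 3.8).
- On the circle, for bounded spectral densities, we also characterize absolute regularity (Theorem 3.9).

The key step is Proposition 3.4. If a function of $X$ has a low-degree dependence on one variable $Y_u$, the folding forces it to have a comparable high-degree dependence near the same time. High-degree components at different times are almost orthogonal, a principle familiar from [2, 6]. Consequently a function of $X$ cannot follow the long linear combinations of $Y$ that have abnormally small variance. We call this *screening*, by analogy with Coulomb gases [7].

Section 2 collects the background. Section 3 contains the main results and their proofs. Examples are given in Sect. 4, and open questions in Sect. 5.

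## 2 Preliminaries

### 2.1 Wrapping maps

Let $\Phi$ be a Borel map from $\mathbb R^d$ to a standard Borel space. The main example is $\Phi=\exp_o$, where $M$ is a complete connected $d$-dimensional Riemannian manifold and $T_oM$ is identified with $\mathbb R^d$. A closed manifold is compact, connected and without boundary.

**Definition 2.1** The map $\Phi$ is *folding* if every polynomial that coincides Lebesgue-almost everywhere with a Borel function of $\Phi$ is constant.

For instance, any map that is constant on a set of positive measure is folding.

**Lemma 2.2** *If $M$ is closed, then $\exp_o$ is folding.*

*Proof* Suppose that a polynomial $Q$ equals $\psi\circ\exp_o$ outside a null set $N$. Conjugate points are isolated along each geodesic, so the critical points of $\exp_o$ form a null set. Hence both images and preimages of null sets under $\exp_o$ are null.

Let $B$ be the closed ball of radius $\operatorname{diam}M$ about $0$, which is mapped onto $M$. If $y\notin\exp_o^{-1}(\exp_oN)$, there is $y'\in B\setminus N$ with $\exp_oy'=\exp_oy$, and so $Q(y)=Q(y')$. Thus $Q$ is bounded almost everywhere, hence constant. ∎

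### 2.2 Strongly mixing Gaussian processes

For a stationary process $V$, let $\alpha_V(n)$, $\rho_V(n)$ and $\beta_V(n)$ be the strong mixing, maximal correlation and absolute regularity coefficients between $\sigma(V_t,t\le0)$ and $\sigma(V_t,t\ge n)$; see [4]. The process is strongly mixing, $\rho$-mixing or absolutely regular when the corresponding coefficient tends to zero. Each of the last two properties implies the first.

For subspaces $E,E'$ of a Hilbert space, write $\cos(E,E')=\|P_EP_{E'}\|$, where $P$ denotes orthogonal projection. A square-integrable stationary sequence is *completely regular* if the cosine between the linear spans of its past and of its future from time $n$ tends to zero.

**Theorem 2.3** [17] *For a centered Gaussian process, $\rho(n)$ equals this cosine, and $\alpha(n)\le\rho(n)\le2\pi\alpha(n)$.*

**Theorem 2.4** [12, 20, 21] *A scalar stationary sequence of positive variance is completely regular if and only if it has a spectral density $|P(e^{i\lambda})|^2e^{u(\lambda)}$, with $P$ a polynomial and $u$ a real function of vanishing mean oscillation (VMO).*

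For $u\in\mathrm{VMO}$, the function $e^{|u|}$ lies in every $L^q$, $q<\infty$. So such a density lies in every $L^q$. Moreover, if $1/w\in L^p$ for some $p>1$, then $P$ cannot vanish on the circle, and the condition on the density $w$ reduces to $\log w\in\mathrm{VMO}$.

**Theorem 2.5** [13, 14] *A scalar Gaussian sequence whose spectral density $w$ is a Muckenhoupt $A_2$ weight has $\rho(1)<1$. Moreover, $w$ and $1/w$ lie in $L^p$ for some $p>1$.*

From now on, $Y=(Y_t)_{t\in\mathbb Z}$ is a centered stationary Gaussian sequence in $\mathbb R^d$ with

$$r(t)=\mathbb E[Y_tY_0^\top]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\lambda}f(\lambda)\,d\lambda ,$$

and $X_t=\Phi(Y_t)$. We say that $Y$ is *of scalar type* if $f=f_0\Gamma$, with $f_0$ scalar and $\Gamma$ a constant positive definite matrix.

Let $(\zeta_t)$ be i.i.d. standard normal vectors independent of $Y$, and put $\rho_*(n)=\rho_{Y+\zeta}(n)$. For a finitely supported sequence $a=(a_t)$ in $\mathbb R^d$, write

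$$Y(a)=\sum_t\langle a_t,Y_t\rangle,\qquad |a|^2=\sum_t|a_t|^2,\qquad \|a\|_*^2=|a|^2+\mathbb EY(a)^2 .$$

By Theorem 2.3,

$$\rho_*(n)=\sup\frac{|\mathbb E\,Y(a)Y(b)|}{\|a\|_*\|b\|_*},\tag{2.1}$$

where $a$ is supported in $(-\infty,0]$ and $b$ in $[n,\infty)$. An invertible linear transformation of $Y$ therefore changes $\rho_*$ only by a bounded factor. For $Y$ of scalar type, Theorem 2.4 gives

$$\rho_*(n)\to0\iff\log(1+f_0)\in\mathrm{VMO}.\tag{2.2}$$

### 2.3 Some facts on Wiener chaos

Let $\mathcal H$ be the closed real span of the coordinates of the $Y_t$. For a closed subspace $\mathcal K$, let $L^2(\mathcal K)$ be the space of square-integrable variables measurable with respect to $\mathcal K$. Write $\Pi_k$ for the projection of $L^2(\mathcal H)$ onto the $k$th chaos. We identify this chaos isometrically with the symmetric tensors in $\mathcal H^{\otimes k}$. We use four standard facts; see [16] for the Gaussian ones.

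**(C1)** Conditional expectation given $\mathcal K$ acts on the $k$th chaos as $P_{\mathcal K}^{\otimes k}$, and $L^2(\mathcal H)=L^2(\mathcal K)\otimes L^2(\mathcal K^\perp)$. The degree in the first factor is given by the number operator $N_{\mathcal K}$. On $\mathcal H^{\otimes k}$ this is the sum of the $k$ commuting projections that apply $P_{\mathcal K}$ in one place.

**(C2)** $\cos(\bigotimes E_i,\bigotimes E_i')=\prod\cos(E_i,E_i')$.

**(C3)** If $F$ has degree at most $k$, then $\|F\|_4\le3^{k/2}\|F\|_2$.

**(C4)** (Schur test) Suppose that $\cos(E_u,E_v)\le c(u-v)$ and $K=\sum_tc(t)<\infty$. Then $\|\sum x_u\|^2\le K\sum\|x_u\|^2$ for $x_u\in E_u$. Equivalently, $\sum_uP_{E_u}\le K$.

## 3 Main results

We use the following assumptions.

**H1** $f$ is invertible almost everywhere, and $\|f\|,\|f^{-1}\|\in L^p$ for some $p>1$.

**H2** $\rho_Y(1)<1$.

**H3** One of the following holds:

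(i) $\Phi$ is folding;

(ii) $Y$ is of scalar type, $f_0$ is bounded and not constant, and no $\langle v,Y_0\rangle$ with $v\ne0$ is almost surely a function of $X_0$.

**H4** For no $v\neq0$ does $\mathbb E[\langle v,Y_0\rangle\mid X_0]$ vanish almost surely.

**Remark 3.1** By Theorem 2.5, **H1** and **H2** hold when $Y$ is of scalar type and $f_0\in A_2$. This covers densities comparable to $|\lambda|^a$ with $|a|<1$. These two assumptions do not make $Y$ mixing.

Below, $C$ denotes constants that depend only on $f$ and $\Phi$.

### 3.1 The screening inequality

Assume **H1**. Applying the filter $f^{-1}$ to $Y$ gives the dual sequence $(\xi_t)$ of Kolmogorov's interpolation theory. It is jointly stationary with $Y$, its coordinates lie in $\mathcal H$, and

$$\mathbb E[\xi_tY_u^\top]=\delta_{tu}I,\qquad \mathbb E[\xi_t\xi_0^\top]=\tilde r(t):=\frac1{2\pi}\int e^{it\lambda}f(\lambda)^{-1}d\lambda .$$

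The vector $\eta_u=Y_u-\tilde r(0)^{-1}\xi_u$ is independent of $\xi_u$. Hence, given $\eta_u$, the vector $Y_u$ has a positive density.

Let $\mathcal Y_u$ be the span of the coordinates of $Y_u$, and $\mathcal H_u$ the span of those of $Y_u$ and $\xi_u$. Put $\kappa(t)=\cos(\mathcal H_0,\mathcal H_t)$. For $t\ne0$ we have $\kappa(t)\le C(\|r(t)\|+\|\tilde r(t)\|)$. By the Hausdorff–Young inequality, we can fix an integer $J\ge2$ such that $r,\tilde r\in\ell^J$. Then

$$K:=\sum_t\kappa(t)^J<\infty.\tag{3.1}$$

Under **H3**(i), let $\mathcal V_u$ be the space of polynomials of degree less than $J$ in the variables of $\mathcal H_u$. Under **H3**(ii), use the variables of $\mathcal H_u\ominus\mathcal Y_u$ instead. In both cases, let $T_u$ be the projection of $L^2(\mathcal H_u)$ onto the orthogonal complement of $\mathcal V_u$. Let $D_{u,k}$ be the projection of $L^2(\mathcal H_u^\perp)$ onto the degrees at most $k$.

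**Lemma 3.2** *Let **H1** and **H3** hold. Every square-integrable function $\varphi$ of $(X_u,\eta_u)$ satisfies*

$$\|\varphi-\mathbb E[\varphi\mid\eta_u]\|_2\le C\|T_u\varphi\|_2 .$$

*Proof* By stationarity take $u=0$. Let $\mathcal E$ be the closed space of these functions. Since $\mathcal V_0$ is finite dimensional,

$$\operatorname{dist}(\varphi,\mathcal E\cap\mathcal V_0)\le C\operatorname{dist}(\varphi,\mathcal V_0)=C\|T_0\varphi\|_2\qquad(\varphi\in\mathcal E).$$

It is therefore enough to show that every element of $\mathcal E\cap\mathcal V_0$ is a function of $\eta_0$.

Under **H3**(i), such an element is a polynomial $Q(Y_0,\eta_0)$. For almost every value $\eta$ of $\eta_0$, the polynomial $Q(\cdot,\eta)$ coincides almost everywhere with a function of $\Phi$. So it is constant.

Under **H3**(ii), write $r(0)=m_0\Gamma$ and $\tilde r(0)=m_1\Gamma^{-1}$. Since $f_0$ is not constant, $m_0m_1>1$. Hence $\eta_0$ has the nondegenerate covariance $(m_0-1/m_1)\Gamma$. The space $\mathcal H_0\ominus\mathcal Y_0$ is spanned by the coordinates of $\theta Y_0-\eta_0$, where $\theta=1-1/(m_0m_1)>0$.

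Suppose that $Q(\theta Y_0-\eta_0)\in\mathcal E$. The polynomials of degree less than $J$ that are almost everywhere functions of $\Phi$ form a finite-dimensional space. This space contains almost every translate of $y\mapsto Q(\theta y)$, hence all its translates, and hence all its derivatives. If $Q$ were not constant, one derivative would be a nonconstant affine function, contrary to **H3**(ii). ∎

**Lemma 3.3** *Let **H1** and **H3** hold. For $F\in L^2(\mathcal H)$ and $k\ge0$,*

$$\sum_u\|(T_u\otimes D_{u,k})F\|_2^2\le C(k+1)^J\|F\|_2^2 .$$

*Proof* All the operators involved preserve each chaos, so we work in the $m$th chaos. Let $T_u'$ be the projection of $L^2(\mathcal H_u)$ onto the degrees at least $J$, and put $N_u=N_{\mathcal H_u}$. If $m<J$, then $T_u'\otimes D_{u,k}$ vanishes.

Let $m\ge J$. The operator $\binom{N_u}{J}$ is the sum, over all sets of $J$ places, of the projection that applies $P_{\mathcal H_u}$ in those places. By (C2), (C4) and (3.1),

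$$\sum_u\binom{N_u}{J}\le K\binom mJ .$$

The range of $T_u'\otimes D_{u,k}$ is the sum of the eigenspaces $\{N_u=j\}$ with $j\ge J$ and $m-j\le k$. For such $j$,

$$\binom mJ\Big/\binom jJ=\prod_{l=0}^{J-1}\Big(1+\frac{m-j}{j-l}\Big)\le(k+1)^J .$$

It follows that

$$\sum_uT_u'\otimes D_{u,k}\le(k+1)^J\binom mJ^{-1}\sum_u\binom{N_u}J\le K(k+1)^J .$$

Under **H3**(i) we have $T_u=T_u'$, and the proof is complete.

Under **H3**(ii), the projection $(T_u-T_u')\otimes D_{u,k}$ vanishes unless $m<k+J$, and it is bounded above by $N_{\mathcal Y_u}$. Since $f$ is bounded, $\sum_uP_{\mathcal Y_u}\le C$. Hence $\sum_uN_{\mathcal Y_u}\le Cm\le C(k+J)$ on the chaoses that matter. ∎

For $F\in L^2(\mathcal H)$ and $k\ge1$, let $F_k\in\mathcal H^{\otimes k}$ be the tensor of $\Pi_kF$. Let $F_k^{u,i}\in\mathcal H^{\otimes(k-1)}$ be its contraction, in the first place, with the $i$th coordinate $\xi_u^i$ of $\xi_u$.

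**Proposition 3.4** *Let **H1** and **H3** hold. If $F$ is a square-integrable function of the process $X$, then*

$$\sum_{u\in\mathbb Z}\sum_{i=1}^d\|F_k^{u,i}\|^2\le C(k+1)^J\|F\|_2^2\qquad(k\ge1).$$

*Proof* Let $\mathcal K_u$ be the orthogonal complement in $\mathcal H$ of the coordinates of $\xi_u$. It is spanned by the coordinates of $\eta_u$ together with $\mathcal H_u^\perp$. It contains the coordinates of $Y_v$ for all $v\ne u$. Thus $F$ is measurable with respect to $X_u$, $\eta_u$ and $\mathcal H_u^\perp$.

Put $F^{(u)}=F-\mathbb E[F\mid\mathcal K_u]$. Tensoring Lemma 3.2 with the range of $D_{u,k}$ gives

$$\|\Pi_kF^{(u)}\|_2\le\|(I\otimes D_{u,k})F^{(u)}\|_2\le C\|(T_u\otimes D_{u,k})F\|_2 .$$

Contraction with $\xi_u^i$ annihilates $P_{\mathcal K_u}^{\otimes k}F_k$. By (C1), we get $\|F_k^{u,i}\|\le\|\xi_0^i\|_2\,\|\Pi_kF^{(u)}\|_2$. Now square, sum over $u$ and $i$, and apply Lemma 3.3. ∎

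### 3.2 A sufficient condition for strong mixing

**Theorem 3.5** *Let **H1**, **H2** and **H3** hold. Then $\rho_X(n)\le C\rho_*(n)$ for all $n\ge1$.*

*Proof* Let $F$ be a square-integrable function of finitely many $X_u$ with $u\le0$, and $G$ one of finitely many $X_v$ with $v\ge n$. Such functions are dense in the relevant spaces.

The tensor $F_k$ lies in the $k$th tensor power of the span of the corresponding $Y_u^i$. By duality,

$$F_k=\sum_{u\le0,\;i}Y_u^i\otimes F_k^{u,i},$$

and each $F_k^{u,i}$ lies in the $(k-1)$th tensor power of the past of $Y$. Insert noise in the first place by setting

$$\hat F_k=\sum_{u\le0,\;i}(Y_u^i+\zeta_u^i)\otimes F_k^{u,i}.$$

Define $\hat G_k$ in the same way. The noises used in the two sums are orthogonal, so $\langle\hat F_k,\hat G_k\rangle=\langle F_k,G_k\rangle$. By Proposition 3.4,

$$\|\hat F_k\|^2=\|F_k\|^2+\sum_{u,i}\|F_k^{u,i}\|^2\le C(k+1)^J\|F\|_2^2,$$

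and likewise for $\hat G_k$. By (C2), we obtain

$$|\operatorname{Cov}(F,G)|\le\sum_{k\ge1}|\langle F_k,G_k\rangle|\le C\rho_*(n)\|F\|_2\|G\|_2\sum_{k\ge1}(k+1)^J\rho_Y(1)^{k-1}.$$

The series converges by **H2**. ∎

### 3.3 A necessary condition for strong mixing

**Theorem 3.6** *Let **H1** and **H4** hold, and suppose that $X$ is strongly mixing. Then $\rho_*(n)\to0$, and $\rho_*(n)\le C\rho_X(n)$ for all large $n$.*

*Proof* By **H4**, the map $\psi\mapsto\mathbb E[\psi(X_0)Y_0]$ sends the bounded centered functions onto $\mathbb R^d$. So there is a bounded $\mathbb R^d$-valued function $\varphi$ such that

$$\varphi(X_t)=Y_t+R_t,$$

where $R_t$ is a function of $Y_t$ with components only in the chaoses of order at least two.

Put $S(a)=\sum_t\langle a_t,\varphi(X_t)\rangle$ and $\|a\|_\varphi^2=|a|^2+\mathbb ES(a)^2$. Define $\varrho(n)$ as in (2.1), with $S$ and $\|\cdot\|_\varphi$ in place of $Y$ and $\|\cdot\|_*$. This is the linear past–future cosine of $\varphi(X)+\zeta$, and $\varrho(n)\le\rho_X(n)$.

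**Step 1:** $\varrho(n)\to0$. For $j\ge J$, (C2), (C4) and (3.1) give

$$\|\Pi_jS(a)\|_2^2\le K|a|^2\,\mathbb E|\Pi_j\varphi(X_0)|^2 .$$

Thus the part of $S(a)$ of degree greater than $k$ tends to zero in $L^2$ as $k\to\infty$, uniformly for $\|a\|_\varphi\le1$. For each $k$, the remaining part is bounded in $L^4$ by (C3). The family $\{S(a)^2:\|a\|_\varphi\le1\}$ is therefore uniformly integrable.

Truncating $S(a)$ and $S(b)$ at level $L$ gives $\varrho(n)\le4L^2\alpha_X(n)+\epsilon(L)$, where $\epsilon(L)\to0$ as $L\to\infty$. The claim follows.

**Step 2:** $\rho_*(n)\to0$. Each coordinate of $\varphi(X)+\zeta$ is completely regular. By Theorem 2.4, its spectral density lies in every $L^q$. This density dominates the corresponding diagonal entry of $f$, because different chaoses are orthogonal. Hence $\|f\|\in L^4$, and

$$\delta_n:=\sum_{t\ge n}\|r(t)\|^2\to0 .$$

By (C2), $\|\mathbb E[R_tR_0^\top]\|\le C\|r(t)\|^2$. So the norms $\|\cdot\|_\varphi$ and $\|\cdot\|_*$ are equivalent. For $a$ and $b$ as in (2.1), the Schur test also gives

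$$|\mathbb ES(a)S(b)-\mathbb EY(a)Y(b)|\le C\delta_n|a||b| .$$

Therefore

$$\rho_*(n)\le C\big(\varrho(n)+\delta_n\big)\to0.\tag{3.2}$$

**Step 3:** comparison of the rates. Let $e_i$ be a basis vector of $\mathbb R^d$. Take $a=e_i\mathbf 1_{\{t=0\}}$ and $b_t=r(t)e_i\mathbf 1_{\{t\ge n\}}$, and let $\hat b$ be the Fourier series of $b$. Since $f\in L^4$, the theorem of M. Riesz shows that $\hat b$ converges in $L^4$ and that $\|\hat b\|_{L^4}\to0$ as $n\to\infty$. By Hölder's inequality, $\|b\|_*\le C\|\hat b\|_{L^4}$.

Applying (2.1) to truncations of $b$ gives

$$\sum_{t\ge n}|r(t)e_i|^2\le C\rho_*(n)\|\hat b\|_{L^4}.$$

Hence $\delta_n\le\epsilon_n\rho_*(n)$ with $\epsilon_n\to0$. For large $n$, the term $\delta_n$ in (3.2) can be absorbed into the left side. ∎

### 3.4 Characterization of strong mixing

**Theorem 3.7** *Let $M$ be a closed Riemannian manifold, let $o\in M$ and $X_t=\exp_o(Y_t)$, and let **H1** and **H2** hold.*

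*(a) We have $\rho_X(n)\le C\rho_{Y+\zeta}(n)$ for all $n\ge1$.*

*(b) Under **H4**, the following are equivalent: $X$ is strongly mixing; $X$ is $\rho$-mixing; $Y+\zeta$ is strongly mixing. When they hold, $\rho_X(n)\asymp\rho_{Y+\zeta}(n)$ for large $n$. If $Y$ is of scalar type, they hold if and only if $\log(1+f_0)\in\mathrm{VMO}$.*

*(c) Assumption **H4** holds if $M$ is a flat torus or a round sphere. For arbitrary closed $M$, it holds for $\sigma Y$ for all $\sigma>0$ outside a set with no accumulation point in $[0,\infty)$.*

*Proof* Parts (a) and (b) follow from Lemma 2.2, Theorems 3.5 and 3.6, and (2.2). We prove (c).

On a flat torus, let $\ell$ range over the frequencies of the characters. These span $\mathbb R^d$, and

$$\mathbb E[\langle v,Y_0\rangle e^{i\langle\ell,Y_0\rangle}]=i\langle v,r(0)\ell\rangle e^{-\langle\ell,r(0)\ell\rangle/2}.$$

For $v\neq0$ this is nonzero for some $\ell$.

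On the unit sphere with $d\ge2$, write $y=t\omega$ with $t>0$ and $|\omega|=1$. For odd bounded $\psi$ and integers $k\ge1$, the function $\psi(\omega)\sin kt$ is a function of $\exp_oy=(\cos t,\omega\sin t)$. If **H4** failed, then for almost every $\omega$ we would have

$$\int_0^\infty t^de^{-c(\omega)t^2}\sin(kt)\,dt=0\quad\text{for all }k\ge1,$$

where $c(\omega)=\frac12\langle\omega,r(0)^{-1}\omega\rangle$. For odd $d$, the integral is a nonzero polynomial in $k$ times a Gaussian. For even $d$, integration by parts shows that it is asymptotic to $\pm d!\,k^{-d-1}$. Both cases give a contradiction. Other radii reduce to this one by scaling.

For general $M$, choose a smooth $\varphi:M\to\mathbb R^d$ equal to $\log_o$ near $o$, and set

$$B(\sigma)=\mathbb E[\varphi(\exp_o\sigma Y_0)Y_0^\top].$$

If **H4** fails for $\sigma Y$, then $\det B(\sigma)=0$. After the change of variable $y=\sigma Y_0$, we see that $B$ is real analytic on $(0,\infty)$. Moreover, $B(\sigma)/\sigma\to r(0)$ as $\sigma\to0$. So the zeros of $\det B$ have no accumulation point in $[0,\infty)$. ∎

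For the next class of Gaussian sequences, the answer is complete for every map $\Phi$, and **H4** is not needed.

**Theorem 3.8** *Let $Y$ be of scalar type. Suppose that $f_0$ is a bounded $A_2$ weight with $f_0\in\mathrm{VMO}$ and $\log f_0\notin\mathrm{VMO}$. For any Borel map $\Phi$, the following are equivalent:*

*(a) $X_t=\Phi(Y_t)$ is strongly mixing;*

*(b) $X$ is $\rho$-mixing;*

*(c) no $\langle v,Y_0\rangle$ with $v\ne0$ is almost surely a function of $X_0$.*

*Proof* For $v\ne0$, the sequence $\langle v,Y_t\rangle$ has spectral density proportional to $f_0$. By Theorems 2.3 and 2.4, it is not strongly mixing. So (a) implies (c).

If (c) holds, then **H1**, **H2** and **H3**(ii) hold. The function $\log(1+f_0)$ is a Lipschitz function of $f_0$, so it lies in VMO. Theorem 3.5 and (2.2) give (b). Finally, (b) implies (a). ∎

### 3.5 The circle

On the circle, periodicity makes screening uniform under translations, and this allows us to drop **H2**.

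**Theorem 3.9** *Let $d=1$ and $X_t=e^{iY_t}$, and let **H1** hold.*

*(a) We have $\rho_X(n)\le C\rho_*(n)$ for all $n\ge1$. The process $X$ is strongly mixing if and only if $\log(1+f)\in\mathrm{VMO}$.*

*(b) We have $\beta_X(n)\le C\big(\sum_{t\ge n}t\,r(t)^2\big)^{1/2}$. If $f$ is bounded, then $X$ is absolutely regular if and only if $\sum_{t\ge1}t\,r(t)^2<\infty$.*

For comparison, $Y$ itself is absolutely regular under **H1** exactly when the Fourier coefficients of $\log f$, rather than those of $f$, satisfy the last condition [15].

*Proof* Fix finite sets $U_-\subset(-\infty,0]$ and $U_+\subset[n,\infty)$. Let $\Sigma$ be the covariance matrix of $Y$ on $U_-\cup U_+$. Let $\Sigma_0$ be its block diagonal part, and $A=(r(v-u))_{u\in U_-,v\in U_+}$ its off-diagonal block. Put $\Sigma_s=s\Sigma+(1-s)\Sigma_0$, and write $\mathbb E_s$ for expectation under $N(0,\Sigma_s)$.

It suffices to consider smooth test functions that are $2\pi$-periodic in each variable. For such a function $\Theta$, Gaussian integration by parts gives

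$$\mathbb E_1\Theta-\mathbb E_0\Theta=\int_0^1\sum_{u\in U_-,\,v\in U_+}A_{uv}\,\mathbb E_s[\partial_u\partial_v\Theta]\,ds.\tag{3.3}$$

**Step 1: an independent component on each side.** Let $B_\pm=(\tilde r(u-v))_{u,v\in U_\pm}$. Projecting $Y$ onto the span of $(\xi_u)_{u\in U_-}$ shows that $\Sigma\ge B_-^{-1}\oplus0$. Similarly, $\Sigma\ge0\oplus B_+^{-1}$.

Put $\Delta=\frac14(B_-^{-1}\oplus B_+^{-1})$. Then $\Sigma\ge2\Delta$ and $\Sigma_0\ge2\Delta$. Since also $\Sigma_s\ge(1-s)\Sigma_0$, we get

$$\Sigma_s\ge\Delta_s:=\Delta+\tfrac12(1-s)\Sigma_0 .$$

**Step 2: screening.** Let $W\sim N(0,\Delta)$ and $w=\Delta^{-1}W$. The covariance of $w$ is $4B_-\oplus4B_+$. Put $E_h(x)=\exp(hx-2h^2\tilde r(0))$. Shifting $W_u$ by $h$ multiplies the law of $W$ by $E_h(w_u)$. For $h\in2\pi\mathbb Z$, this shift leaves the expectation of a periodic function unchanged.

Choose $c_1,\dots,c_J$ with $\sum_mc_m(2\pi m)^j=\delta_{j1}$ for $1\le j\le J$, and set

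$$\Psi(x)=x-\sum_{m=1}^Jc_m\big(E_{2\pi m}(x)-1\big).$$

By the generating function of the Hermite polynomials, $\Psi(w_u)$ has no component of degree at most $J$. Since $\tilde r\in\ell^J$, the covariance matrix of $(\Psi(w_u))_u$ has norm at most $C$. For every deterministic vector $z$,

$$\mathbb E\,\partial_u\Theta(z+W)=\mathbb E[\Theta(z+W)w_u]=\mathbb E[\Theta(z+W)\Psi(w_u)].\tag{3.4}$$

In particular,

$$|\mathbb E\nabla\Theta(z+W)|^2\le C\,\mathbb E\,\Theta(z+W)^2.\tag{3.5}$$

**Step 3: proof of (a).** Take $\Theta=FG$, where $F$ depends on the variables in $U_-$ and $G$ on those in $U_+$. Let $F_s$ and $G_s$ be their convolutions with $N(0,\Delta_s)$, and let $Z^s\sim N(0,\Sigma_s-\Delta_s)$. Since $\Delta_s$ is block diagonal, (3.3) becomes

$$\operatorname{Cov}(F,G)=\int_0^1\mathbb E\langle\nabla F_s(Z^s),A\nabla G_s(Z^s)\rangle\,ds .$$

The law of the $U_-$ block under $\mathbb E_s$ does not depend on $s$. By (3.5) and Jensen's inequality, $\mathbb E|\nabla F_s(Z^s)|^2\le C\,\mathbb EF^2$. Differentiating the Gaussian convolution gives

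$$\frac d{ds}\mathbb EF_s(Z^s)^2=\frac12\,\mathbb E\langle\nabla F_s(Z^s),\Sigma_0\nabla F_s(Z^s)\rangle .$$

Together, these two facts give $\int_0^1\mathbb E\|\nabla F_s(Z^s)\|_*^2\,ds\le C\,\mathbb EF^2$. The same bound holds for $G$.

Now (2.1) and the Cauchy–Schwarz inequality yield $\rho_X(n)\le C\rho_*(n)$. The characterization follows from Theorem 3.6 and (2.2), since **H4** holds on the circle.

**Step 4: proof of (b).** Let $|\Theta|\le1$. The two blocks of $W$ are independent, so (3.4) can be applied in each of them:

$$\mathbb E\,\partial_u\partial_v\Theta(z+W)=\mathbb E[\Theta(z+W)\Psi(w_u)\Psi(w_v)]\qquad(u\in U_-,\ v\in U_+).$$

By the same independence, $\sum A_{uv}\Psi(w_u)\Psi(w_v)$ has $L^2$ norm at most $C\|A\|_{HS}$. Average over $z\sim N(0,\Sigma_s-\Delta)$ and use (3.3). Since $\|A\|_{HS}^2\le\sum_{t\ge n}t\,r(t)^2$, the bound on $\beta_X(n)$ follows.

For the converse, let $f$ be bounded and put $T=\sum A_{uv}\sin Y_u\sin Y_v$. Both $\Sigma$ and $\Sigma_0$ have norm at most $\|f\|_\infty$. Two applications of the Gaussian Poincaré inequality give $\operatorname{Var}T\le2\|f\|_\infty^2\|A\|_{HS}^2$ under either law. On the other hand, $\mathbb E_0T=0$ and

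$$\mathbb E_1T=e^{-r(0)}\sum A_{uv}\sinh A_{uv}\ge e^{-r(0)}\|A\|_{HS}^2 .$$

If $\sum t\,r(t)^2=\infty$, then $\|A\|_{HS}\to\infty$ as the sets $U_\pm$ increase. Chebyshev's inequality then gives $\beta_X(n)=1$ for every $n$. ∎

## 4 Examples

### 4.1 Fractional Gaussian noise

Let $Y$ be an invertible linear image of $d$ independent fractional Gaussian noises with Hurst index $H\in(0,1)$. It is of scalar type. The density $f_0$ is positive and continuous away from $0$, and it is asymptotic to a multiple of $|\lambda|^{1-2H}$ at $0$. Hence $f_0\in A_2$, and

$$\log f_0\in\mathrm{VMO}\iff H=\tfrac12,\qquad\log(1+f_0)\in\mathrm{VMO}\iff H\le\tfrac12 .$$

For $H<1/2$, the scalar covariance is asymptotic to a negative multiple of $t^{2H-2}$. In (2.1), the Schur test gives $\rho_*(n)\le Cn^{2H-1}$. Sums over two blocks of length $n$ give the matching lower bound. Theorems 3.7 and 3.8 now yield the following.

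**Corollary 4.1** *Let $Y$ be as above.*

*(a) On the Poincaré disk, and whenever $\exp_o$ is a diffeomorphism, $\exp_o(Y_t)$ is strongly mixing if and only if $H=1/2$.*

*(b) On every closed manifold, if $H<1/2$, then $X_t=\exp_o(Y_t)$ satisfies $\rho_X(n)\le Cn^{2H-1}$. Under **H4** this order is exact, and $X$ is strongly mixing if and only if $H\le1/2$.*

*(c) If $d=1$ and $H<1/2$, then $\Phi(Y_t)$ is strongly mixing if and only if $Y_0$ is not almost surely a function of $\Phi(Y_0)$. In particular, $\operatorname{sign}Y_t$ and $Y_t^2$ are $\rho$-mixing.*

### 4.2 Fractionally integrated noise on the circle

Let $d=1$ and $f(\lambda)=\sigma^2|1-e^{i\lambda}|^{-2\delta}$, where $\delta=\delta_0-k$ with $k\ge0$ an integer and $|\delta_0|<1/2$. By Theorem 2.4, $Y$ is strongly mixing only when $\delta_0=0$.

**Corollary 4.2** *The process $X_t=e^{iY_t}$ is strongly mixing if and only if $\delta_0\le0$. In that case it is also $\rho$-mixing and absolutely regular.*

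*Proof* For $k=0$ this follows from Theorem 3.9, since $r(t)=O(t^{2\delta_0-1})$. In general, $Y$ is the $k$th difference of the sequence $Y^0$ with parameter $\delta_0$. So $X$ is a function of finite blocks of $e^{iY^0}$, and it inherits the mixing properties of that process.

Conversely, let $V$ be a centered ergodic stationary Gaussian sequence. The variables $e^{i(V_t-V_{t-1})}$, with $t$ in a half-line, determine $e^{i(V_t-V_u)}$ for all $t,u$ in that half-line. Averaging over $u$ gives $e^{iV_t}e^{-\operatorname{Var}V_0/2}$, by the ergodic theorem. Repeating this $k$ times shows that $\alpha_{e^{iY^0}}(n)\le\alpha_X(n)$. ∎

For $-1<\delta<-1/2$, the density $f$ is continuous. So $Y+\zeta$ is strongly mixing, while $X$ is not. As $\delta\uparrow-1/2$, these examples have $f^{-1}\in L^p$ for any prescribed $p<1$. The integrability threshold for $f^{-1}$ in Theorem 3.9 therefore cannot be lowered below $1$.

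### 4.3 Kernel estimation

Take the process of Corollary 4.1(b) with $H<1/2$. Consider the estimator of an $m$-fold joint density from [11], with bandwidths $h_j=h_0j^{-\gamma}$ and a kernel in $L^q$, $q>2$. Since $\alpha_X(n)\le Cn^{2H-1}$, the mixing and bandwidth conditions (3.7) and (3.8) of [11] hold whenever

$$0<2\gamma md(q-1)<(1-2H)(q-2).$$

On a flat torus the finite-dimensional densities are continuous and the volume density equals one. The consistency theorem of [11] thus applies there, although the latent sequence is not strongly mixing.

## 5 Conclusion and perspectives

Under **H1** and **H2**, the singularities of a Gaussian spectrum behave in two ways when the process is wrapped on a closed manifold. Zeros of the spectral density are screened and no longer obstruct strong mixing. Under **H4**, the obstructions that survive are exactly those that survive additive white noise, such as the pole of a long-memory spectrum. On the Poincaré disk both kinds survive, so the geometry of the sample space changes which models are strongly mixing.

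Several questions remain open. We have removed **H2** only on the circle, and we do not know whether **H4** can fail for the exponential map of a closed manifold. Absolute regularity has also been characterized only on the circle, for bounded spectral densities.

Corollary 4.2 leaves out the half-integer values of $\delta$. At $\delta=-1/2$ the partial sums of $Y$ are logarithmically correlated. The analogy with [10] suggests that mixing may then depend on the variance $\sigma^2$, but we have not proved this.

## References

1. Abuqrais, M., Pigoli, D.: Autoregressive processes on Riemannian manifolds. arXiv:2606.24771 (2026)
2. Arcones, M.A.: Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. Ann. Probab. **22**, 2242–2274 (1994)
3. Bai, S., Taqqu, M.S.: Short-range dependent processes subordinated to the Gaussian may not be strong mixing. Stat. Probab. Lett. **110**, 198–200 (2016)
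4. Bradley, R.C.: Introduction to Strong Mixing Conditions. Kendrick Press, Heber City (2007)
5. Breckling, J.: The Analysis of Directional Time Series. Springer, Berlin (1989)
6. Breuer, P., Major, P.: Central limit theorems for non-linear functionals of Gaussian fields. J. Multivar. Anal. **13**, 425–441 (1983)
7. Brydges, D.C., Federbush, P.: Debye screening. Commun. Math. Phys. **73**, 197–246 (1980)
8. Dittmann, I., Granger, C.W.J.: Properties of nonlinear transformations of fractionally integrated processes. J. Econom. **110**, 113–133 (2002)
9. Fisher, N.I., Lee, A.J.: Time series analysis of circular data. J. R. Stat. Soc. B **56**, 327–339 (1994)
10. Garban, C., Sepúlveda, A.: Statistical reconstruction of the GFF and KT transition. J. Eur. Math. Soc. **26**, 639–694 (2024)
11. Gbaguidi Amoussou, A.T., Djibril Moussa, F., Ogouyandjou, C., Diop, M.A.: Nonparametric estimation for stationary and strongly mixing processes on Riemannian manifolds. Commun. Math. Stat. **10**, 599–621 (2022)
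12. Helson, H., Sarason, D.: Past and future. Math. Scand. **21**, 5–16 (1967)
13. Helson, H., Szegő, G.: A problem in prediction theory. Ann. Mat. Pura Appl. **51**, 107–138 (1960)
14. Hunt, R., Muckenhoupt, B., Wheeden, R.: Weighted norm inequalities for the conjugate function and Hilbert transform. Trans. Am. Math. Soc. **176**, 227–251 (1973)
15. Ibragimov, I.A., Rozanov, Y.A.: Gaussian Random Processes. Springer, New York (1978)
16. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press, Cambridge (1997)
17. Kolmogorov, A.N., Rozanov, Y.A.: On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl. **5**, 204–208 (1960)
18. Romanov, E., Ordentlich, O.: Above the Nyquist rate, modulo folding does not hurt. IEEE Signal Process. Lett. **26**, 1167–1171 (2019)
19. Rosenblatt, M.: Independence and dependence. In: Proc. Fourth Berkeley Symp. Math. Stat. Probab., vol. 2, pp. 431–443 (1961)
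20. Sarason, D.: An addendum to "Past and future". Math. Scand. **30**, 62–64 (1972)
21. Sarason, D.: Functions of vanishing mean oscillation. Trans. Am. Math. Soc. **207**, 391–405 (1975)
22. Treil, S., Volberg, A.: Completely regular multivariate stationary processes and the Muckenhoupt condition. Pac. J. Math. **190**, 361–382 (1999)
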